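# Reducing Exact Parallel Shortest Paths in Digraphs to Subpolynomial Approximation

Claude

*Autonomous unpublished manuscript*

We give a deterministic parallel reduction from the exact single-source shortest-path problem, in digraphs with nonnegative integer lengths, to the problem of estimating distances within a large factor. The estimates need not come with paths or obey any triangle inequality. For polynomially bounded lengths, any $n^{o(1)}$-approximation algorithm yields an exact algorithm whose time and work per edge are larger by a factor of $n^{o(1)}$. If the approximation factor is constant and the time bound is a fixed positive power of the number of nodes, the loss is only polylogarithmic. Earlier reductions of this kind require an approximation factor of $1+O(1/\log n)$.

## 1. INTRODUCTION

No known parallel algorithm finds shortest paths in sparse digraphs with almost linear work and subpolynomial time. It is natural to ask whether the task becomes easier if we accept a poor answer, say distances that are wrong by a factor of 100, or of $\log^{10} n$.

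Klein and Subramanian [12] showed that exact distances can be obtained by repeated approximation. Their reduction tolerates a factor of two, but the estimates must be true distances in an auxiliary graph. Rozhoň, Haeupler, Martinsson, Grunau, and Zuzic [13] removed this structural requirement, but their estimates must be accurate to a factor of $1+O(1/\log n)$. Thus it has been necessary to assume either structure or accuracy.

In this paper we show that neither is needed. Up to subpolynomial factors in time and work, estimating directed distances within any subpolynomial factor is as hard as computing them exactly.

Our model is the concurrent-write PRAM, and *work* is the total number of operations. The input digraph has $n$ nodes, $m\ge n$ edges, and nonnegative integer lengths whose sum is at most $L$. Logarithms are to base 2.

An *$\alpha$-estimator* is an algorithm whose input is a source and a digraph with $\nu\le n+1$ nodes, at most $m+n$ edges, and integer lengths between $0$ and $\nu$. For each node it returns a number between the node's distance and $\alpha$ times that distance ($\infty$ if the node is unreachable). We suppose that its work is at most $w$ times the number of nodes and edges in the graph it is given. The parameters may depend on $n$ and $m$. We assume $2\le\alpha\le n$ and $w\ge\log n$.

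**THEOREM 1.1.** *Suppose there is an $\alpha$-estimator that takes time at most $T$, where $T\ge \log n$. Then, for every integer $h\ge1$, exact distances and a shortest-path tree can be computed in*
$$O\big((128\alpha)^{h+1}\,n^{1/h}\,T\log(nL)\big)\ \text{time and}\ \ O\big((128\alpha)^{h+3}\,w\,m\log n\log(nL)\big)\ \text{work.}$$

Consider polynomially bounded lengths. With $h=\lceil\sqrt{\log n/\log\alpha}\,\rceil$, the overhead in both time and work is $2^{O(\sqrt{\log n\log\alpha})}$. This is $n^{o(1)}$ whenever $\alpha=n^{o(1)}$. With constant $h$ and polylogarithmic $\alpha$, the overhead in work is polylogarithmic.

We can do much better when the estimator's time bound is polynomial.

**THEOREM 1.2.** *Let $c>0$ be a constant. Suppose there is an $\alpha$-estimator that takes time at most $\tau\nu^c$ on graphs with $\nu$ nodes, where $\tau\ge\log n$. Then exact distances and a shortest-path tree can be computed in $O(F\tau n^c\log(nL))$ time and $O(Fwm\log n\log(nL))$ work, where*
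$$F=\alpha^{O(\log(2+\log n/\log\alpha))}$$
*and the constant in the exponent depends on $c$.*

For constant $\alpha$, the factor $F$ is polylogarithmic. Hence, for polynomially bounded lengths, a constant-factor approximation in $\tilde O(m)$ work and $\tilde O(n^c)$ time gives an exact algorithm with the same bounds. Here $\tilde O$ hides polylogarithmic factors.

Both reductions are deterministic. If the input is acyclic and comes with a topological order, the same is true of every graph given to the estimator. Combining this fact with known reductions gives the following equivalence.

**COROLLARY 1.3.** *Let $c\ge0$ be a constant. Consider randomized algorithms and integer lengths of polynomial magnitude. If one of the following single-source problems can be solved in $m^{1+o(1)}$ work and $m^{c+o(1)}$ time, then all of them can:*

1. *$n^{o(1)}$-approximate distances in acyclic digraphs with nonnegative lengths and a given topological order;*
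2. *exact distances in digraphs with nonnegative lengths;*
3. *exact distances in undirected graphs with nonnegative lengths;*
4. *exact distances in digraphs with possibly negative lengths and no negative cycle.*

The new part is that the first problem belongs on the list. Theorem 1.1 also shows that a constant number of different lengths captures nearly all the difficulty.

**COROLLARY 1.4.** *Fix an integer $q\ge1$. An exact algorithm for digraphs with at most $q+2$ distinct nonnegative integer lengths, each $O(n)$, yields one for arbitrary polynomially bounded nonnegative integer lengths. The time and the work per edge grow by a factor of $n^{O(1/\sqrt q)}$.*

### 1.1. Related Work

The scaling method is due to Gabow [8]. Its form in [12] was carried over to distributed networks by Forster and Nanongkai [7]. Cao and Fineman [3], and independently Rozhoň et al. [13], obtained exact algorithms with near-linear work and $n^{1/2+o(1)}$ time for polynomially bounded lengths. Faster algorithms for denser graphs appear in [2, 11]. The recent paper [11] still passes from approximate to exact distances through a $(1+O(1/\log n))$-approximation.

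Haeupler, Jiang, and Saranurak [10] reduce the exact problem to $(1+o(1/\log n))$-approximation in acyclic graphs. For maximum flow they show that an $n^{o(1)}$-approximation suffices, and Corollary 1.3 is the corresponding statement for distances. As far as we know, no reduction with subpolynomial overhead was previously available for unrestricted estimates with any constant factor $\alpha>1$. The situation in undirected graphs is quite different, since there good approximations can be found quickly, beginning with the work of Cohen [6].

We borrow several ideas. The rounding in Section 2.2, the use of prices, and the level-by-level search that we modify in Section 3.1 all come from [12]. Cutting a graph into slices and treating the slices in parallel is used in [13]. Using coarse distance information to confine a search to a few nodes, as we do in Section 3.2, appears in different forms in [4, 5, 9].

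## 2. BACKGROUND AND OVERVIEW

We write $\ell(uv)$ for the length of an edge $uv$, and $d(v)$ for the distance from the source $s$ to $v$. The *ball* $B(r)$ is the set of nodes with $d(v)\le r$. Intermediate lengths are dyadic fractions. All numbers we use have $O(\log(nL)+h\log\alpha)$ bits, and we charge unit cost for arithmetic on them. For the choices of $h$ in this paper, that is $O(\log(nL))$ bits.

### 2.1. Prices

A function $\varphi$ on the nodes is a *feasible price function* if $\varphi(s)=0$ and every edge has nonnegative *reduced length*
$$\ell_\varphi(uv)=\ell(uv)+\varphi(u)-\varphi(v).$$
The distance to $v$ under the reduced lengths is $d(v)-\varphi(v)$. If $\psi$ is feasible for $\ell_\varphi$, then $\varphi+\psi$ is feasible for $\ell$. We can therefore accumulate prices until the remaining distances are negligible.

The output of an estimator cannot simply be scaled down and used as prices. The two ends of a very short edge may receive estimates that differ by nearly a factor of $\alpha$. Our task is to manufacture feasible prices from such estimates.

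### 2.2. Approximate Balls

Let $\beta$ be the least power of two that is at least $\alpha+1$. Thus $2\le\beta\le4\alpha$. We use the estimator only through the following procedure, which we call BALL.

**LEMMA 2.1.** *Given a digraph with nonnegative lengths, a source, and a radius $r>0$, one call to the estimator finds a set $X$ with $B(r)\subseteq X\subseteq B(\beta r)$.*

*Proof.* Let $\nu$ be the number of nodes. Delete the edges longer than $r$, and replace each remaining length $\ell$ by $\lfloor \ell\nu/r\rfloor$. Let $X$ be the set of nodes whose estimate is at most $\alpha\nu$.

A node of $B(r)$ has rounded distance at most $\nu$, so it is in $X$. A node of $X$ is reached by a path with fewer than $\nu$ edges and rounded length at most $\alpha\nu$. The true length of that path is at most $(\alpha\nu+\nu)r/\nu\le\beta r$. ∎

If parallel edges arise, we keep only the shortest for the call. A randomized estimator can also be used, provided each individual estimate is valid with probability at least $2/3$. We take the median of logarithmically many independent runs, and the final answer is then correct with high probability.

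### 2.3. Outline of the Reduction

Suppose we want prices that rise by a constant fraction of $R$ between the source and a set of nodes at distance at least $R$. We grow a set outward from the source in $k$ steps. Each step adds an approximate ball of radius about $R/(\beta k)$, so the far nodes are never reached. The nodes added in one step form a *slice*.

A slice may be very uneven, but no path can cross it in less than the radius of one step. Each slice is therefore a smaller instance of the same problem. We solve the smaller half of the slices recursively and in parallel, and add up the resulting prices. This achieves a fraction $\Omega(1/\beta)$ of the desired rise, so $O(\beta)$ repetitions achieve all of it.

Each level of recursion thus costs a factor of $O(\beta)$, and we want few levels. That means large $k$, which costs both work and time. We remove the cost in work by showing that the $k$ steps can be confined to subgraphs of small total size. For Theorem 1.2 we also remove the cost in time. Deeper instances have fewer nodes, so the estimator is faster on them, and we can let $k$ grow doubly exponentially with the depth.

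## 3. CUTTING A GRAPH INTO SLICES

### 3.1. Dijkstra Search with Jumps

The procedure SEARCH$(G,s,g,k)$ takes a step length $g>0$ and a number of steps $k$, which is a power of two. It assigns each node $v$ an integer label $a(v)$.

Initially only the source is labeled, with $a(s)=0$. At any moment, the *due time* of an unlabeled node $v$ is
$$p(v)=\min\{a(u)+1+\lfloor \ell(uv)/g\rfloor : uv\text{ is an edge and }u\text{ is labeled}\},$$
or $\infty$ if there is no such edge.

For $i=1,\dots,k$, step $i$ proceeds as follows. The *seeds* are the unlabeled nodes with due time $i$. Measuring distances in the subgraph induced by the unlabeled nodes, choose a set $U_i$ that contains every node within distance $g$ of the seeds, and contains only nodes within distance $\beta g$ of them. Give label $i$ to the nodes of $U_i$. We call $U_i$ the $i$th *slice*.

Nodes that are still unlabeled after step $k$ receive label $k+1$. Note that at the start of step $i$, every unlabeled node has due time at least $i$.

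**LEMMA 3.1.** *However the slices are chosen, the labels have the following properties.*

(a) *If $a(v)\le k$, then $d(v)\le(\beta+1)g\,a(v)$.*

(b) *For every edge $uv$, we have $a(v)\le a(u)+1+\lfloor\ell(uv)/g\rfloor$.*

(c) *If there is a $u$-to-$v$ path of length less than $g$, then $a(v)\le a(u)+1$.*

(d) *If there is a $u$-to-$v$ path of length $\lambda$, then $a(v)\le a(u)+1+3\lambda/g$.*

*Proof.* We prove (a) by induction on the label. A seed $v$ of step $i$ has an incoming edge $uv$ with $a(u)\le i-1$ and $\ell(uv)<(i-a(u))g$. Hence
$$d(v)\le(\beta+1)g\,a(u)+(i-a(u))g\le\beta g(i-1)+ig.$$
Every node of $U_i$ is within $\beta g$ of a seed, which gives (a).

If the right side of (b) is at most $k$, then $v$ is labeled in that step at the latest. Otherwise (b) holds because no label exceeds $k+1$.

For (c), suppose that $a(v)\ge a(u)+2$, and let $i=a(u)+1$. Then $i\le k$. Let $u'$ be the last node of the path with label less than $i$, and let $v'$ be the next node. The part of the path from $v'$ to $v$ is unlabeled at the start of step $i$. Since $\ell(u'v')<g$, the due time of $v'$ is then at most $i$, so $v'$ is a seed. It follows that $v\in U_i$, a contradiction.

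For (d), repeatedly remove from the front of the path a shortest prefix of length at least $g$. Such a prefix, of length $\lambda'$ say, consists of a path shorter than $g$ followed by one edge. By (c) and (b), the label rises along it by at most $2+\lambda'/g\le3\lambda'/g$. The part left at the end is shorter than $g$, and contributes at most 1. ∎

### 3.2. Confining the Search to Windows

We could find each slice by calling BALL on all the unlabeled nodes, but that would multiply the work by $k$. Instead we predict which nodes can matter in the next few steps.

Consider the start of step $i$. Let $G_i$ be the subgraph induced by the unlabeled nodes, together with a new source. The new source has an edge of length $(p(v)-i)g$ to each unlabeled node $v$ with finite due time. Let $\delta_i(v)$ be the distance to $v$ in $G_i$. We never compute these distances. The next lemma says that they cannot fall quickly, and that a node at a small distance is soon labeled.

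**LEMMA 3.2.** (a) *If $v$ is unlabeled at the start of step $i+1$, then $\delta_i(v)\le\delta_{i+1}(v)+(\beta+1)g$.*

(b) *If $v$ is unlabeled at the start of step $i$, then $i\le a(v)\le i+1+3\delta_i(v)/g$.*

*Proof.* We may assume that the distances on the right sides are finite.

For (a), let $v'$ be the first node after the source on a shortest path to $v$ in $G_{i+1}$. The rest of the path also lies in $G_i$, so it suffices to consider the first edge. If the due time of $v'$ did not change in step $i$, then this edge is longer by exactly $g$ in $G_i$. Otherwise its length in $G_{i+1}$ is $\lfloor\ell(uv')/g\rfloor g$ for some $u\in U_i$. Since $\delta_i(u)\le\beta g$, we have
$$\delta_i(v')\le\beta g+\ell(uv')\le(\beta+1)g+\lfloor\ell(uv')/g\rfloor g.$$

For (b), the lower bound is immediate. Take a shortest path to $v$ in $G_i$, and let its first edge have length $\lambda$ and head $v'$. The label of $v'$ is at most its due time, which is $i+\lambda/g$. Now apply Lemma 3.1(d) to the rest of the path. ∎

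Arrange the steps $1,\dots,k$ as the leaves of a complete binary tree, so that each tree node is an interval of steps. For an interval $I=\{i,\dots,i+J-1\}$, we compute at the start of step $i$ a *window* $C_I$ of unlabeled nodes such that
$$\{v:\delta_i(v)\le(\beta+1)Jg\}\ \subseteq\ C_I\ \subseteq\ \{v:\delta_i(v)\le\beta(\beta+1)Jg\}.\tag{1}$$
Windows that start at the same step are computed from the top down.

For the root interval, we call BALL on $G_1$ with radius $(\beta+1)kg$. For any other interval $I$, we call BALL with radius $(\beta+1)Jg$ on the subgraph of $G_i$ induced by the source and the still unlabeled nodes of the parent's window.

To obtain $U_i$, we call BALL with radius $g$ on the subgraph induced by $C_{\{i\}}$, with a new source joined to the seeds by edges of length zero. In every call, the added source is omitted from the answer.

**LEMMA 3.3.** *This procedure implements SEARCH. On a graph with $\nu$ nodes and $\mu$ edges, it makes fewer than $3k$ calls to the estimator, each on at most $\nu$ nodes. It takes $O(\log n)$ additional time per call, and its total work is*
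$$O\big(w\,(\beta^2(\nu+\mu)\log(2k)+k)\big).$$

*Proof.* We verify (1), and the validity of the slices, in the order in which they are computed. The right inclusion in (1) holds because passing to a subgraph cannot decrease distances. The left inclusion is immediate for the root.

For any other interval, the parent has length $2J$ and starts at a step $i_0\in\{i,i-J\}$. Suppose that $\delta_i(v)\le(\beta+1)Jg$. By Lemma 3.2(a), $\delta_{i_0}(v)\le(\beta+1)2Jg$, so $v$ lies in the parent's window. The same is true of every node on a shortest path to $v$ in $G_i$. Hence that path is present in the graph given to BALL, and $v\in C_I$.

Similarly, any path of unlabeled nodes that starts at a seed and has length at most $g$ lies in $C_{\{i\}}$. Thus $U_i$ is a valid slice.

There is one call for each of the $2k-1$ intervals and one for each step. In each call the new source takes the place of $s$, so there are at most $\nu$ nodes.

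Now we bound the work. If $v\in C_I$, then (1) and Lemma 3.2(b) give
$$a(v)-1-3\beta(\beta+1)J\ \le\ i\ \le\ a(v).$$
Intervals of length $J$ start $J$ steps apart. Therefore $v$ belongs to $O(\beta^2)$ windows at each level of the tree. Each window supplies the graph for at most two calls, and that graph is built by scanning the window's nodes and their outgoing edges. The total size of all these graphs is thus $O(\beta^2(\nu+\mu)\log(2k)+k)$.

After step $i$, we update the due times by sorting the edges that leave $U_i$. Each edge is sorted only once. Scanning and sorting take $O(\log n)$ time per call and $O(\log n)\le O(w)$ work per item. ∎

## 4. COMPUTING EXACT SHORTEST PATHS

### 4.1. The Procedure RAMP

An *instance* $(G,s,z,R)$ consists of a digraph with nonnegative lengths, a source $s$ with no incoming edges, a sink $z$ with no outgoing edges, and a number $R>0$. We require that every $s$-to-$z$ path have length at least $R$. The nodes other than $s$ and $z$ are the *inner* nodes.

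A *ramp* for the instance is a feasible price function $\varphi$ such that
$$0=\varphi(s)\le\varphi(v)\le\varphi(z)=R/2\quad\text{for all }v.$$

Let $N$ be the least power of two that is at least $n$. Fix powers of two $b_1,\dots,b_h$ whose product is $N$; we choose them in Section 4.3. Write $N_j=N/(b_1\cdots b_{j-1})$. At depth $j$, the procedure RAMP receives an instance with fewer than $N_j$ inner nodes.

If there are no inner nodes, it returns $\varphi(s)=0$ and $\varphi(z)=R/2$. This is always the case at depth $h+1$, since $N_{h+1}=1$.

Otherwise it sets
$$k=2b_j,\qquad g=\frac{R}{4\beta k},\qquad\varphi=0,$$
performs the following round $32\beta$ times, and returns $\varphi$. Within a round, all lengths are the current reduced lengths $\ell_\varphi$.

1. Call SEARCH$(G,s,g,k)$, and select the $k/2$ slices with the fewest nodes.

2. For each selected slice $U_i$, form a graph $H_i$ with inner nodes $U_i$, a source $s_i$, and a sink $z_i$. Keep the edges within $U_i$. Keep each edge that enters $U_i$ from a smaller label, replacing its tail by $s_i$. Keep each edge that leaves $U_i$ for a larger label, replacing its head by $z_i$. There are no other edges.

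3. In parallel, recursively compute a ramp $\varphi_i$ for each instance $(H_i,s_i,z_i,g)$.

4. Extend $\varphi_i$ to all of $G$, giving it value $0$ on nodes with label less than $i$ and value $g/2$ on nodes with label greater than $i$. Add $\psi=\frac14\sum_i\varphi_i$ to $\varphi$, where the sum is over the selected slices.

**LEMMA 4.1.** *The procedure RAMP returns a ramp.*

*Proof.* If there are no inner nodes, every edge goes from $s$ to $z$ and has length at least $R$, so the answer is correct.

Otherwise we use induction from the deepest level upward. We show that in every round $\psi$ is feasible for the current lengths, and that
$$0\le\psi(v)\le\psi(z)=R/(64\beta)\quad\text{for all }v.\tag{2}$$
The lemma then follows by summing over the $32\beta$ rounds.

At the start of a round we have $\varphi(z)\le R/2$, so the current distance to $z$ is at least $R/2$. Since $(\beta+1)gk<2\beta gk=R/2$, Lemma 3.1(a) shows that $a(z)=k+1$. In particular, the slices consist of inner nodes.

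Each selected slice contains at most a fraction $1/b_j$ of the inner nodes, and hence fewer than $N_{j+1}$ of them. An $s_i$-to-$z_i$ path in $H_i$ corresponds to a path in $G$ from a label at most $i-1$ to a label at least $i+1$. By Lemma 3.1(c), its length is at least $g$. Thus the recursive calls receive valid instances.

Each extended $\varphi_i$ takes values between $0$ and $g/2$, and attains these values at $s$ and $z$ respectively. Hence $\psi(s)=0$ and
$$\psi(z)=\frac14\cdot\frac k2\cdot\frac g2=\frac R{64\beta},$$
which proves (2).

It remains to check feasibility. Consider an edge $uv$ of current length $\lambda$.

If $a(v)<a(u)$, then $\varphi_i(v)\le\varphi_i(u)$ for every $i$.

If $a(v)=a(u)$, then only the function with $i=a(u)$ can differ at the two ends. If this slice is selected, the edge belongs to $H_i$, so the function rises by at most $\lambda$.

Finally, suppose that $a(v)>a(u)$. The functions with $i=a(u)$ and $i=a(v)$, if present, each rise by at most $\lambda$, because the edge has a copy in each of these two graphs. Each function with $a(u)<i<a(v)$ rises by $g/2$, and by Lemma 3.1(b) there are at most $\lambda/g$ of them. The other functions do not change along the edge.

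In every case the sum rises by at most $5\lambda/2$, so $\psi$ rises by at most $\lambda$. ∎

### 4.2. From Ramps to Exact Distances

The last step is scaling in the manner of [8, 12]. First call BALL with all lengths set to zero, and discard the nodes that are not reachable. Then replace each length $\ell$ by $n\ell+1$. Shortest paths under the new lengths are also shortest under the old, and an old distance is the integer part of the new distance divided by $n$. The new lengths are positive, so a shortest-path tree is obtained by choosing, at each node other than $s$, any incoming edge that attains its distance. From now on $d$ refers to the new lengths.

We maintain a feasible price function $\Phi$, initially zero, and call $d(v)-\Phi(v)$ the *residual distance* of $v$. Let $\Delta$ start at the least power of two that is at least $nL+m$. While $\Delta\ge1$, set $R=\Delta/(2\beta)$, repeat the following $2\beta$ times, and then halve $\Delta$.

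> Under the lengths $\ell_\Phi$, call BALL with radius $R$ to obtain a set $X$. Merge the nodes outside $X$ into a sink $z$, and delete the edges that leave $z$ or enter $s$. Compute a ramp for the resulting instance with parameter $R$. Extend it by the value $R/2$ to all nodes outside $X$, and add it to $\Phi$.

**LEMMA 4.2.** *At termination, $d(v)=\lceil\Phi(v)\rceil$ for every node $v$.*

*Proof.* Nodes outside $X$ have residual distance greater than $R$, so the instance is valid. The extended ramp is feasible on the deleted edges as well, since each of them either leaves a node of maximum price or enters a node of price zero. Thus $\Phi$ remains feasible, and residual distances are nonnegative and never increase.

Suppose that all residual distances are at most $\Delta$ when a phase begins. A node whose residual distance exceeds $\Delta/2=\beta R$ is outside $X$. Its residual distance therefore falls by $R/2=\Delta/(4\beta)$. After $2\beta$ repetitions, all residual distances are at most $\Delta/2$.

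After the last phase, $\Phi(v)\le d(v)\le\Phi(v)+1/2$. Since $d(v)$ is an integer, the lemma follows. ∎

### 4.3. Time and Work

There are $O(\beta\log(nL))$ calls to RAMP at depth 1. Within one of them, the computation at depth $j$ consists of at most $(32\beta)^j$ successive batches. A batch performs one round on each of at most $b_1\cdots b_{j-1}$ instances in parallel. We charge each batch for its rounds, excluding their recursive calls.

The instances of a batch have disjoint sets of inner nodes. Below depth 1, every edge is incident to an inner node, and the degree of an inner node never increases. Hence the instances of a batch have $O(m)$ nodes and edges in total. Their searches take at most $2b_1\cdots b_j\le2N$ steps in total. Selecting slices, building the graphs $H_i$, and forming $\psi$ require only sorting and prefix sums.

By Lemma 3.3, a batch therefore takes $O(\beta^2wm\log n)$ work. Summing over the depths, the total work is
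$$O\big((32\beta)^{h+3}\,wm\log n\log(nL)\big).\tag{3}$$

Every graph given to the estimator has at most $n+1$ nodes and $m+n$ edges. At depth $j$ it also has at most $N_j+2$ nodes. Let $T_j$ bound the estimator's time at depth $j$. The total time is
$$O\Big(\beta\log(nL)\sum_{j=1}^h(32\beta)^j\,b_j\,(T_j+\log n)\Big).\tag{4}$$

All the parameters $R$ and $g$ are powers of two. Going down one level divides $R$ by $8\beta b_j$, and coming back up divides prices by 4. Thus all lengths and prices are multiples of $2^{-O(\log n+h\log\beta)}$. Their magnitude is $O(nL+m)$, which justifies the word size stated in Section 2.

*Proof of Theorem 1.1.* Split $\log N$ into $h$ nonnegative integers that differ by at most one, and use them as the exponents of the $b_j$. Then $b_j\le4n^{1/h}$. Substitute this bound, $T_j\le T$, and $\beta\le4\alpha$ into (3) and (4). ∎

*Proof of Theorem 1.2.* Put $e_0=0$ and
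$$e_j=\min\{\log N,\ e_{j-1}+\lfloor ce_{j-1}\rfloor+\log\beta\}.$$
Let $h$ be the first index with $e_h=\log N$, and let $b_j=2^{e_j-e_{j-1}}$.

Until the value $\log N$ is reached, we have $e_1=\log\beta$ and $e_j\ge(1+c)e_{j-1}$. Hence
$$h=O(\log(2+\log n/\log\alpha)).$$

Since $2^{e_{j-1}}=N/N_j$, we have $b_j\le\beta(N/N_j)^c$. Also $T_j\le\tau(3N_j)^c$ and $\tau\geq\log n$. Therefore
$$b_j(T_j+\log n)=O(\beta\tau n^c)$$
at every depth. Substitute into (3) and (4), and note that $(32\beta)^{h+3}=\alpha^{O(h)}$. ∎

### 4.4. Consequences

Every graph given to the estimator is obtained from a subgraph of the input by changing lengths and adding at most one source and one sink. The source has only outgoing edges, and the sink has only incoming edges. Thus a topological order of the input provides one for each of these graphs.

*Proof of Corollary 1.3.* We use two known results for integer lengths of polynomial magnitude. Each is a randomized parallel reduction that multiplies work and time by $n^{o(1)}$.

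First, Haeupler, Jiang, and Saranurak [10, Lemmas 4.10 and 4.11] reduce problem 2 to $(1+o(1/\log n))$-approximate shortest paths in acyclic digraphs with a given topological order. They also reduce problem 2 to problem 3. Second, Ashvinkumar et al. [1] reduce problem 4 to problem 2.

An algorithm for problem 1 serves as an estimator on acyclic inputs, with $\alpha=n^{o(1)}$ and $w=m^{o(1)}$. Theorem 1.1, with $h=\lceil\sqrt{\log n/\log\alpha}\,\rceil$, turns it into an exact algorithm for acyclic digraphs with the required bounds. The first cited reduction then solves problem 2. The remaining implications follow because problem 4 includes problem 2, and an algorithm for problem 2 solves problems 1 and 3. ∎

*Proof of Corollary 1.4.* Let $\alpha=\lceil(n+1)^{1/q}\rceil$. Given a graph with integer lengths between $0$ and $n+1$, round each positive length up to a power of $\alpha$. Only the lengths $0,1,\alpha,\dots,\alpha^q$ remain, and no distance grows by more than a factor of $\alpha$. The assumed exact algorithm thus provides an $\alpha$-estimator. Apply Theorem 1.1 with $h=\lceil\sqrt q\,\rceil$. ∎

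## 5. CONCLUSION

We have shown that the principle of Klein and Subramanian, that exact distances can be found by repeated approximation, holds for arbitrary estimates with any subpolynomial error factor. The reduction does not by itself improve the best known running time. It shows that, for polynomially bounded lengths, a polynomial improvement in the time of an almost work-efficient exact algorithm would follow from the same improvement for a very crude approximation in acyclic graphs.

Two questions remain. If a constant-factor estimator runs in polylogarithmic time, our exact algorithm takes $2^{O(\sqrt{\log n})}$ time, and we do not know whether this can be made polylogarithmic. More ambitiously, a reachability algorithm gives an $O(n)$-estimator, which is too weak for our reduction. By Theorem 1.1, to show that shortest paths and reachability have the same parallel complexity up to subpolynomial factors, it now suffices to obtain an $n^{o(1)}$-approximation from reachability.
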